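# A Short Proof of the Convergence of Pure Random Orthogonal Search (PROS) on Totally Separable Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main convergence theorem of Tong, Sung and Wong states that Pure Random Orthogonal Search (PROS) converges in probability to the global optimum of every totally separable Lipschitz function on a box. We prove it in three short steps, using only the extreme value theorem and repeated independent trials. The key observation is that a nearly optimal proposal for one coordinate leaves that coordinate nearly optimal, whether the proposal is accepted or rejected. The proof needs no preliminary lemma, avoids two unjustified steps of the published argument, and gives a geometric tail bound whose rate depends on the function. It extends to continuous totally separable functions and to the triangular and quadratic variants, TROS and QROS.

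**Keywords:** global optimization; random search; separable functions; convergence; PROS; TROS; QROS

## 1. Introduction

A black-box optimizer learns about its objective only by evaluating it. One of the simplest such optimizers is Pure Random Orthogonal Search (PROS), due to Plevris, Bakas and Solorzano [1]. It resamples one randomly chosen coordinate of the current point and keeps the better of the two points. Tong, Sung and Wong [2] analyzed PROS and introduced two variants, TROS and QROS. Their main convergence result [2] (Theorem 2) covers all totally separable Lipschitz functions on a box.

The only proof of this theorem that we know of is the one in [2]. It builds on a one-dimensional analysis, asserts that each coordinate converges, and multiplies the resulting probabilities. However, the function seen by one coordinate changes when the other coordinates move, so the one-dimensional analysis does not apply directly. The coordinates are also dependent. Section 2.3 illustrates both points.

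General convergence theory offers other routes. The classical criteria for random search [3,4] rely on reaching the optimal region in a single step, which PROS usually cannot do. Lyapunov and drift methods [5,6] can be used instead; see [7] (Appendix A.4) for a short argument of this kind for exact random coordinate descent. For PROS, one would write the expected one-step improvement as an integral, prove it continuous and positive away from the optimum, bound it below by compactness, and telescope conditional expectations. The proof below keeps only a compactness step and involves no expectations. Its whole probabilistic content is that an event of positive probability eventually occurs in independent trials.

That last device is classical in random search [3,4], and [8] (Theorem 1) is a recent use of it with blocks of iterations. Waiting for a random scan to visit the coordinates in order is familiar from the theory of Gibbs samplers [9,10]. What we add is the observation that, under total separability, a rejected proposal serves as well as an accepted one. The event we wait for can therefore be described by the random draws alone, without reference to the current point.

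The contributions of this paper are as follows:

1. We give a short, self-contained proof of [2] (Theorem 2), with a geometric tail bound that holds from every starting point.
2. We extend the proof to continuous totally separable functions on a box, and to TROS and QROS.
3. We derive the quantitative results of [2] in a few lines each. For additively separable Lipschitz functions in dimension $D$, the factor $D^2$ in the expected convergence time improves to $D(1+\frac12+\dots+\frac1D)$.

**Problem Formulation**

We minimize a function $f:\Omega\to\mathbb R$ under the following assumptions.

**Assumption 1.** *The search space is a box $\Omega=[a_1,b_1]\times\dots\times[a_D,b_D]$ with $D\ge1$ and side lengths $w_i=b_i-a_i>0$.*

**Assumption 2.** *There is an $L>0$ such that $|f(x)-f(y)|\le L\|x-y\|$ for all $x,y\in\Omega$, in the Euclidean norm.*

We fix a global minimizer $x^*$, which need not be unique, and put $f^*=f(x^*)$. We write $(r,x_{-i})$ for the point obtained from $x$ by replacing its $i$-th coordinate with $r$. In Section 3, Assumption 2 is weakened to continuity.

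## 2. Analysis of the PROS Algorithm

Algorithm 1 states PROS without a stopping rule. The pairs $(j,r)$ drawn in different iterations are independent of each other and of the starting point, which may be fixed or random.

**Algorithm 1: Pure Random Orthogonal Search [1]**

```
choose a starting point x(0) in Ω
for t = 0, 1, 2, ... do
    draw j uniformly from {1, ..., D}
    draw r uniformly from [a_j, b_j]
    y ← x(t) with its j-th coordinate replaced by r
    if f(y) < f(x(t)) then x(t+1) ← y else x(t+1) ← x(t)
end
```

The definitions in this section are those of [2].

**Definition 1 (Region of Global Optimum).** *For $\epsilon>0$, let $R_\epsilon=\{x\in\Omega: f(x)\le f^*+\epsilon\}$.*

**Definition 2 (Convergence Time).** *Let $T=\inf\{t\ge0: x^{(t)}\in R_\epsilon\}$.*

Since $f(x^{(t)})$ never increases, the search stays in $R_\epsilon$ once it has entered.

### 2.1. Totally Separable Functions

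**Definition 3 (Totally Separable Function).** *The function $f$ is totally separable if, for each $i$, the set*
$$M_i=\operatorname*{arg\,min}_{r\in[a_i,b_i]} f(r,x_{-i})$$
*is the same for all $x\in\Omega$.*

**Theorem 1.** *Under Assumptions 1 and 2, let $f$ be totally separable and let $\epsilon>0$. There is a $p\in(0,1)$ such that, from any starting point, PROS satisfies*
$$P\{x^{(t)}\notin R_\epsilon\}\le(1-p)^{\lfloor t/D\rfloor}\qquad\text{for all } t\ge0. \tag{1}$$
*In particular, $\lim_{t\to\infty}P\{x^{(t)}\in R_\epsilon\}=1$.*

**Proof.** *Step 1: good coordinates.* We have $x_i^*\in M_i$, and moving the $i$-th coordinate within $M_i$ does not change $f$. Hence $f=f^*$ on $M_1\times\dots\times M_D$. Call $x_i$ *good* if $\operatorname{dist}(x_i,M_i)<\epsilon/(LD)$. By Assumption 2, a point whose coordinates are all good lies in $R_\epsilon$.

The continuous function $f(x)-f(x_i^*,x_{-i})$ is positive on the compact set $\{x\in\Omega: x_i\text{ is not good}\}$, so it has a positive lower bound there. We can therefore choose $0<\delta<\min_i w_i$ such that, for all $i$ and all $x\in\Omega$,
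$$f(x)\le f(x_i^*,x_{-i})+L\delta\quad\Longrightarrow\quad x_i\text{ is good}. \tag{2}$$

*Step 2: one iteration.* Say that an iteration *hits* $i$ if it draws $j=i$ and $|r-x_i^*|\le\delta$. This has probability at least $\delta/(Dw_i)$. Let $x$ be the point held *after* such an iteration. Whether the proposal was accepted or rejected, $x$ is at least as good as the proposal and agrees with it outside coordinate $i$. Thus
$$f(x)\le f(r,x_{-i})\le f(x_i^*,x_{-i})+L\delta, \tag{3}$$
and $x_i$ is good by (2).

*Step 3: one sweep.* Call $D$ consecutive iterations a *sweep* if they hit $1,2,\dots,D$ in this order. Each of them leaves its own coordinate good and does not alter the others, so a sweep ends in $R_\epsilon$. The first $t$ iterations contain $\lfloor t/D\rfloor$ disjoint blocks of $D$ consecutive iterations. Independently of the others, each block is a sweep with probability at least $p=\prod_{i=1}^D\delta/(Dw_i)$. If $x^{(t)}\notin R_\epsilon$, then none of these blocks is a sweep, which gives (1). $\square$

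This completes the proof of [2] (Theorem 2). The case $D=1$ is [2] (Corollary 1).

**Corollary 1.** *Under the hypotheses of Theorem 1, $\mathbb E[T]\le D/p$, and $f(x^{(t)})\to f^*$ almost surely.*

**Proof.** The left side of (1) equals $P\{T>t\}$, and summing over $t$ gives the first claim. Consequently, with probability one, the search enters and stays in $R_{1/n}$ for every positive integer $n$. $\square$

### 2.2. Additively Separable Functions

**Definition 4 (Additively Separable Function).** *The function $f$ is additively separable if $f(x)=\sum_{i=1}^D f_i(x_i)$ for some functions $f_i$ of one variable.*

For these functions the hits need not be consecutive. Inequality (3) then reduces the analysis to coupon collecting, as for randomized local search on bit strings [6] (Example 4). Put $W=\sum_i w_i$ and $H_D=\sum_{m=1}^D 1/m$.

**Theorem 2.** *Under Assumptions 1 and 2, let $f$ be additively separable and let $\epsilon>0$. From any starting point, PROS satisfies*
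$$\mathbb E[T]\le \frac{D H_D L W}{\epsilon}.$$

**Proof.** Let $\theta=\epsilon/(LW)$. If $\theta\ge1$, then $R_\epsilon=\Omega$ and $T=0$. Otherwise, define a hit on $i$ with $\theta w_i$ in place of $\delta$. Its probability is at least $\theta/D$.

The error $f(x)-f^*$ is the sum of the terms $f_i(x_i)-f_i(x_i^*)$, none of which ever increases during the run. By (3), the $i$-th term is at most $L\theta w_i$ after a hit on $i$. Once every coordinate has been hit, the error is therefore at most $L\theta W=\epsilon$.

While $m$ coordinates remain to be hit, each iteration hits one of them with probability at least $m\theta/D$. Hence $\mathbb E[T]\le\sum_{m=1}^D D/(m\theta)=DH_D/\theta$. $\square$

Since $H_D\le D$, this implies the bound $D^2LW/\epsilon$ of [2] (Theorem 3). The case $D=1$ is [2] (Theorem 1).

### 2.3. Comparison with the Published Proof

The proof in [2] chooses an interval $V_i$ on which the $i$-th coordinate is nearly optimal for every $x_{-i}$. It asserts without further argument that $P\{x_i^{(t)}\in V_i\}\to1$, and then treats these $D$ events as independent.

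Independence can fail. Take $f(x)=x_1+x_2$ on $[0,1]^2$, a uniform starting point, and $V_1=V_2=[0,v]$ with $0<v<1$. Each coordinate lies outside its interval at time $t$ with probability $(1-v)(1-v/2)^t$. Both do so with probability $(1-v)^{t+2}$, which is not the square of the former for $t\ge1$. A union bound repairs this step.

The asserted limit is the substantial step, as the next example shows.

**Example 1.** For $0<\eta\le\frac12$, define on $[0,1]^2$
$$f_\eta(x)=\min\{\max(x_1,x_2),\tfrac12\}+\min(x_1,\eta)+\min(x_2,\eta).$$
This function is Lipschitz with $L=3$ and totally separable with $M_1=M_2=\{0\}$. At a point of $[\frac12,1]^2$, a proposal is accepted exactly when $r<\eta$. A uniform starting point lies in this square with probability $\frac14$, so
$$\mathbb E[T]\ge\frac1{4\eta}\qquad\text{for every }\epsilon<\tfrac12 .$$

For small $\eta$, most proposals in a fixed interval $[0,v]$ are thus rejected, although the current coordinate is far from optimal. The example also shows that no convergence rate depending only on $\Omega$, $L$ and $\epsilon$ holds for all totally separable functions. A further constant depending on $f$, such as the $\delta$ in (2), is unavoidable.

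Finally, take $\eta=0$. The value $0$ still minimizes every coordinate slice, but PROS never moves from a point of $[\frac12,1]^2$. Definition 3 must therefore be read as an equality of sets: the theorem would be false if the slices were only required to share a minimizer.

## 3. Analysis of the Modified Algorithms

The variants in [2] change only the distribution of $r$. Write $[a,b]=[a_j,b_j]$ and $c=x_j^{(t)}$. For an integer $k\ge0$, let the *search of degree $k$* be Algorithm 1 with $r$ drawn from the density
$$q_k(r\mid c)=\frac{k+1}{b-a}\times
\begin{cases}
\left(\dfrac{r-a}{c-a}\right)^k, & a<r\le c,\\[2ex]
\left(\dfrac{b-r}{b-c}\right)^k, & c<r<b.
\end{cases} \tag{4}$$
The degrees $0$, $1$ and $2$ give PROS, TROS and QROS, respectively. In this section, Assumption 1 remains in force and $f$ is only assumed continuous.

### 3.1. Convergence of TROS and QROS

**Theorem 3.** *Let $f$ be continuous and totally separable on the box $\Omega$, let $k\ge0$, and let $\epsilon>0$. There is a $p\in(0,1)$ such that the search of degree $k$ satisfies (1) from any starting point.*

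**Proof.** We follow the proof of Theorem 1 and choose three positive constants in turn.

- By uniform continuity, there is a $\rho$ such that $x\in R_\epsilon$ whenever $\operatorname{dist}(x_i,M_i)<\rho$ for all $i$. Define good coordinates with $\rho$ in place of $\epsilon/(LD)$.
- By compactness, as in Step 1, there is a $\gamma$ such that (2) holds with $\gamma$ in place of $L\delta$.
- By uniform continuity, there is a $\delta$ such that $f(r,x_{-i})\le f(x_i^*,x_{-i})+\gamma$ whenever $|r-x_i^*|\le\delta$.

Then (3) holds with $\gamma$ in place of $L\delta$, so every sweep ends in $R_\epsilon$.

For every $c$, the density (4) is at least $\min(r-a,b-r)^k/(b-a)^{k+1}$, which is positive on $(a,b)$. Hence there are constants $p_i\in(0,1)$ such that, given any past, the next iteration hits $i$ with probability at least $p_i$. Given the earlier blocks, each block is thus a sweep with probability at least $p=\prod_i p_i$, and (1) follows. $\square$

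### 3.2. Probability of Tame Convergence

The remaining results of [2] compare the algorithms over one iteration. We obtain them together by carrying out the integration of [2] for general $k$.

Fix the current point and the chosen coordinate $j$. Suppose that the slice $\varphi(r)=f(r,x^{(t)}_{-j})$ has a unique minimizer $s$ on $[a,b]$, and that $s\ne c$.

**Definition 5 (Tame Value [2]).** *A value $r$ is tame if $\varphi<\varphi(c)$ on the whole segment from $r$ to $s$.*

The tame values form an interval $S$ that contains $s$ but not $c$. Let $e\in\{a,b\}$ be the endpoint on the same side of $c$ as $S$. Let $u$ be the distance from $c$ to $S$, let $l$ be the length of $S$, and let $v$ be the distance from $S$ to $e$. Put
$$h=u+l+v,\qquad \alpha=\frac{l+v}{h},\qquad \beta=\frac vh .$$

**Theorem 4.** *In this setting, the search of degree $k$ proposes a tame value with probability*
$$P_k=\frac{l}{b-a}\sum_{m=0}^k\alpha^{k-m}\beta^m .$$
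*If $\varphi$ is convex, then $P_0\le P_1\le P_2\le\cdots$.*

**Proof.** Substituting $z=|r-e|/h$ in (4) gives
$$P_k=\frac{h}{b-a}\int_\beta^\alpha(k+1)z^k\,dz=\frac{h\,(\alpha^{k+1}-\beta^{k+1})}{b-a}.$$
The formula follows because $h(\alpha-\beta)=l$. If $\varphi$ is convex, every value strictly between $c$ and $s$ is tame. Then $u=0$ and $\alpha=1$, so $P_k=\frac{l}{b-a}(1+\beta+\dots+\beta^k)$, which is non-decreasing in $k$. $\square$

The cases $k=0,1,2$ are Lemma 2 and Theorems 4 and 5 of [2], and the convex case gives Corollaries 3 and 4 there. Corollary 2 of [2] follows from $P_1/P_0=\alpha+\beta=1+(v-u)/h$.

## 4. Future Work

The constant $p$ in Theorem 1 is at most $D^{-D}$, so (1) is a convergence guarantee rather than a practical estimate of the running time. By Example 1, bounds that are uniform in $f$ require further hypotheses. It would be useful to find natural classes between the additively and the totally separable functions on which the expected convergence time is polynomial in $D$. Another direction is to compare the expected convergence times of PROS, TROS and QROS, since Theorem 4 concerns a single iteration only.

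## 5. Conclusions

On a totally separable Lipschitz function over a box, a proposal close enough to the optimal value of a coordinate leaves that coordinate nearly optimal, whether or not it is accepted. One sweep of such proposals reaches the region of global optimum from any point, and sweeps occur in independent trials with a fixed positive probability. This proves the convergence theorem of Tong, Sung and Wong with a geometric tail bound. With small changes, the argument also covers continuous totally separable functions, TROS and QROS.

## References

1. Plevris, V.; Bakas, N.P.; Solorzano, G. Pure Random Orthogonal Search (PROS): A Plain and Elegant Parameterless Algorithm for Global Optimization. *Appl. Sci.* **2021**, *11*, 5053.
2. Tong, B.K.-B.; Sung, C.W.; Wong, W.S. Random Orthogonal Search with Triangular and Quadratic Distributions (TROS and QROS): Parameterless Algorithms for Global Optimization. *Appl. Sci.* **2023**, *13*, 1391.
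3. Solis, F.J.; Wets, R.J.-B. Minimization by Random Search Techniques. *Math. Oper. Res.* **1981**, *6*, 19–30.
4. Rudolph, G. Convergence of Evolutionary Algorithms in General Search Spaces. In *Proceedings of the IEEE International Conference on Evolutionary Computation*, 1996; pp. 50–54.
5. Ombach, J.; Tarłowski, D. Nonautonomous Stochastic Search in Global Optimization. *J. Nonlinear Sci.* **2012**, *22*, 169–185.
6. Lengler, J. Drift Analysis. *arXiv* **2018**, arXiv:1712.00964.
7. Dallakyan, A.; Pourahmadi, M. Sparse Factor Rotation on the Manifold of Orthogonal Matrices. *arXiv* **2026**, arXiv:2612.27856.
8. Bertrand, P.; Broniatowski, M.; Stummer, W. Elementwise Adaptive Random Search for High-Dimensional Constrained Continuous Global Optimization. *arXiv*, arXiv:2503.23864, version of October 2026.
9. Roberts, G.O.; Rosenthal, J.S. Geometric Ergodicity and Hybrid Markov Chains. *Electron. Commun. Probab.* **1997**, *2*, 13–25.
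10. Johnson, A.A.; Jones, G.L.; Neath, R.C. Component-Wise Markov Chain Monte Carlo: Uniform and Geometric Ergodicity under Mixing and Composition. *Statist. Sci.* **2013**, *28*, 360–375.
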